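# A Square-Root Law for Federated Linear Contextual Bandits under Margin and Diversity Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the logarithmic regret of federated linear contextual bandits depends on the dimension $d$ and the number of arms $K$. We work under the margin and diversity conditions of Huang et al. (2023), with parameters $C_0$ and $\lambda_0$. For $\lambda_0\asymp 1/d$, their bounds leave the coefficient of $\log T$ between $C_0d$ and $C_0d^3$, even when privacy costs nothing. We show that, for long horizons, the non-private minimax regret is
$$\Theta\Big(\frac{C_0}{\lambda_0}\min\{\log K,\sqrt d\}\log T\Big).$$
With many arms, the coefficient is therefore $C_0d^{3/2}$. The lower bound interleaves $\sqrt d$ codes across time scales. The matching algorithm, WREN, sharpens its estimate using near-ties in decision sets it has already seen. Under user-level central differential privacy (CDP), we strengthen the known lower bound. We also obtain tight rates, apart from initialization, in a weak-privacy regime and a strong-privacy regime.

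## 1 Introduction

In federated linear contextual bandits, $M$ clients learn a common reward parameter with the help of a server. Huang et al. (2023) introduced user-level differential privacy into this model. They proposed the algorithm ROBIN and proved it nearly optimal in $M$ and in the privacy budget $\varepsilon$, under a margin condition and a diversity condition.

Their results leave the dependence on the dimension open. The non-private term of their lower bound is $C_0d\log T$, and that of their upper bound is $C_0d\lambda_0^{-2}\log T$. These agree if $\lambda_0$ is treated as a constant. However, the features lie in the unit ball, so $\lambda_0\le 1/d$ and the gap is at least $d^2$.

Closing this gap is difficult for two reasons. First, the margin condition restricts only the difference between the two best arms, so any number of arms may be nearly optimal together. Second, a near-tie is itself evidence about the parameter. A hard instance must present large near-ties at every time scale without revealing how they are resolved.

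**Table 1: Regret bounds under the margin and diversity conditions.**

| Result | Constraint | Regret |
|---|---|---|
| ROBIN (Huang et al., 2023) | CDP | $\tilde O\big(\frac{C_0d}{\lambda_0^2}\log T\cdot(1+\frac{d\log T}{M\varepsilon^2})\big)$ |
| Lower bound (Huang et al., 2023), $\lambda_0\asymp 1/d$ | CDP | $\Omega\big(C_0d\log T\cdot\min\{M,1+\frac1{M\varepsilon^2}\}\big)$ |
| Theorems 3.1 and 4.1 | none | $\Theta(\mathcal R)$ |
| WREN (Theorem 3.1) | CDP | $O\big(\mathcal R\min\{M,1+\frac{(d+\log MT)\log T\log(e/\delta)}{M\varepsilon^2}\}\big)$ |
| Lower bound (Theorem 4.1) | CDP | $\Omega\big(\mathcal R\min\{M,1+\frac{\Gamma}{M\varepsilon^2}\}\big)$ |
| Theorems 3.1 and 4.1 | CDP, $M\varepsilon\le c\Gamma$ | $\Theta(M\mathcal R)$ |

*$\mathcal R$ and $\Gamma$ are defined in (1). Upper bounds omit initialization costs. The first row holds with probability $1-\beta$ and hides powers of $\log(1/\beta)$ and $\log(1/\delta)$. The other rows concern expected regret.*

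Our contributions are as follows.

First, we construct instances on which every algorithm has regret $\Omega(C_0\lambda_0^{-1}\min\{\log K,\sqrt d\}\log T)$. This holds for polynomial horizons, even if the context distribution is known. Hence the rate $C_0d\log T$ is unattainable for general action sets.

Second, we show that the exponent $1/2$ is exact. WREN attains the lower bound without knowing the context distributions, however large $K$ is. Its new component runs locally on the broadcasts and uses no privacy budget.

Third, we show that CDP multiplies the lower bound by $\min\{M,1+\Gamma/(M\varepsilon^2)\}$. For pure privacy and many arms, this raises the previous privacy term by a factor $d\log T$.

## 2 The Private Federated Bandits Model

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The standard basis of $\mathbb R^d$ is $e_0,\dots,e_{d-1}$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $d,K\ge2$, $T\ge3$, $C_0\ge1$, $\varepsilon\in(0,1]$ and $\delta\in[0,1)$. We set
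$$\kappa=\min\{\log K,\sqrt d\},\qquad \mathcal R=\frac{C_0}{\lambda_0}\kappa\log T,\qquad \Gamma=\min\Big\{\kappa\log T,\ \log\frac\varepsilon\delta\Big\}.\tag{1}$$

### 2.2 Federated Bandits

In round $t$, the server broadcasts a message $q_t$ computed from earlier uploads. Client $i$ then draws an independent decision set $X_{i,t}\sim\rho_i$, consisting of at most $K$ vectors in the unit ball. It chooses $x_{i,t}\in X_{i,t}$ using its own history, the broadcasts and a random seed. It observes $\langle x_{i,t},\theta^*\rangle$ plus independent $N(0,1)$ noise, where $\|\theta^*\|\le1$, and may upload a message.

Let $x^*(X)$ be the best arm of $X$. Let $\Delta(X)$ be the difference between the largest and second largest mean rewards in $X$, with $\Delta=\infty$ for a singleton. The regret is
$$\mathrm{Regret}(M,T)=\mathbb E\sum_{i\le M}\sum_{t\le T}\langle x^*(X_{i,t})-x_{i,t},\theta^*\rangle .$$
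We adopt the two conditions of Huang et al. (2023), in the form used in their proofs.

**Assumption 2.1 (Diversity).** For every $i$, $\mathbb E_{X\sim\rho_i}[x^*(X)x^*(X)^\top]\succeq\lambda_0I$.

**Assumption 2.2 (Margin).** For every $i$ and $g>0$, $\mathbb P_{X\sim\rho_i}(\Delta(X)\le g)\le C_0g$.

Algorithms may know $d,K,M,T,C_0$ and $\lambda_0$.

### 2.3 User-level Differential Privacy

The *record* of a client consists of its decision sets, the reward that each arm would give in each round, and its seed. Apart from the seed, this is the extended history used in the lower-bound proofs of Huang et al. (2023).

**Definition 2.3.** An algorithm is user-level $(\varepsilon,\delta)$-CDP if, for any two collections of records $\mathbf r,\mathbf r'$ that differ in one client and any measurable set $Q$,
$$\mathbb P(q_{\le T}\in Q\mid\mathbf r)\le e^\varepsilon\,\mathbb P(q_{\le T}\in Q\mid\mathbf r')+\delta .$$

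## 3 Algorithm Design and Analysis

### 3.1 Challenges of Greedy Play with Many Arms

Suppose a client plays greedily with an estimate distributed as $N(\theta^*,\sigma^2I)$. Take $\theta^*=e_0/2$. Consider the decision set containing $0$ and all vectors $u/2-2ge_0$, where $u$ ranges over the normalized sign vectors on the last $d-1$ coordinates. Its gap is $g$, so the margin condition allows it probability of order $C_0g$, simultaneously for all small dyadic $g$. For $g=c\sigma\sqrt d$, the greedy choice is wrong with constant probability. The loss per round is thus of order $C_0d\sigma^2$, whereas our target is $C_0\sqrt d\,\sigma^2$.

In this example the near-ties point to $\theta^*$. WREN exploits this by treating each possible near-tie in an earlier decision set as an expert that predicts some linear functions of $\theta^*$.

### 3.2 The WREN Algorithm

WREN (Weighted Refinement from Earlier Near-ties) runs in phases $p=1,\dots,P=\lceil\log_2T\rceil$ of length $n_p=2^p$. For a large universal constant $C_1$, let
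$$U=\big\lceil C_1\big(d^3+\log(MPC_0/\lambda_0)\big)\big\rceil,\qquad B=\sqrt d+4\sqrt{\log(MT)},$$
$$\nu=\min\Big\{M,\ 1+\frac{288PB^2\log(e/\delta)}{M\varepsilon^2}\Big\},\qquad s_p^2=\frac4{\lambda_0n_p},\qquad\sigma_p^2=\frac{\nu s_p^2}M .$$
We take $\nu=M$ if $\delta=0$, and $\nu=1$ if privacy is not required. Let $V_{i,p}$ be the Gram matrix of the arms that client $i$ plays in phase $p$. Each least-squares estimate uses the data of one phase only.

**Initialization.** Call phase $p$ *informative* if $V_{i,p}\succeq\frac{\lambda_0n_p}{2d^2}I$. In a phase $p\le U$ that follows an informative phase, the client plays greedily with the previous phase's least-squares estimate. In every other phase $p\le U$, it plays uniformly from a barycentric spanner of each decision set (Lemma C.2).

**Upload.** At the end of phase $p\ge U$, client $i$ tests whether $V_{i,p}\succeq s_p^{-2}I$. If so, $\tilde\theta_{i,p}$ is its least-squares estimate plus independent $N(0,s_p^2I-V_{i,p}^{-1})$ noise. Otherwise $\tilde\theta_{i,p}=0$.

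**Private aggregation.** If $\nu=M$, nothing is sent and client $i$ uses $\hat\theta_p=\tilde\theta_{i,p}$. Otherwise the server starts from $\hat\theta_0=0$ and broadcasts
$$\hat\theta_p=\frac1M\sum_i\Pi_p\big(\tilde\theta_{i,\max\{p,U\}}\big)+N\Big(0,\frac{(\nu-1)s_p^2}MI\Big),$$
where $\Pi_p$ projects onto the ball of radius $4Bs_p$ around $\hat\theta_{p-1}$. The steps $p\le U$ all take place at the end of phase $U$.

**Greedy exploitation.** In phase $p+1>U$, the client plays greedily with a vector $\theta^\sharp_p$. If $\log K\le\sqrt d$ or $p=U$, then $\theta_p^\sharp=\hat\theta_p$. Otherwise $\theta_p^\sharp$ is computed as follows.

**Local refinement.** The phases after $U$ are grouped into epochs. The epoch with index $a$ consists of the phases $a<p\le\lfloor3a/2\rfloor$. The first index is $U$, and index $a$ is followed by $\lfloor3a/2\rfloor$. Within an epoch, put
$$Z=a^{1/6},\qquad\gamma=a/\sqrt d,\qquad\omega_p=\sigma_{p-1}.$$

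Partition the unit ball into at most $(5a^2)^d$ cells of diameter at most $a^{-2}$, and fix one point in each cell. A *type* is a tuple of cells $(Q_0,\dots,Q_d)$. If its fixed points are $b_0,\dots,b_d$, let $D$ be the matrix with rows $b_k-b_0$, $k=1,\dots,d$, and let
$$H=(DD^\top+I/d)^{-1/2},\qquad A=HD.$$
Then $\|H\|\le\sqrt d$ and $\|A\|\le1$.

An *expert* $e$ consists of a decision set $X$ that the client saw in phase $a$ and a type whose cells all meet $X$. Its matrix $A_e$ is that of its type. Define $F:\mathbb R^d\to\mathbb R^d$ by
$$F_k(v)=\max_{x\in X\cap Q_k}\langle x,v\rangle-\max_{x\in X\cap Q_0}\langle x,v\rangle .$$
The expert's forecast $f_{e,p}$ is the projection of $-HF(\hat\theta_{p-1})/\omega_p$ onto the centered ball of radius $Z$. Each weight $w_e$ starts the epoch at $1$.

On obtaining $\hat\theta_p$, the client performs three steps.

1. Draw independent $\zeta_1,\dots,\zeta_{2a}\sim N(0,I)$, let $\bar\zeta$ be their average, and set
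$$o_{p,j}=(\hat\theta_p-\hat\theta_{p-1})/\omega_p+\sqrt a\,(\zeta_j-\bar\zeta).$$

2. For $j=1,\dots,a$, let $v_{p,j}$ minimize $\sum_ew_e\|f_{e,p}-A_ev\|^2$ over $\|v\|\le Z$. With $u_e=f_{e,p}-A_ev_{p,j}$, update
$$w_e\leftarrow w_e\exp\Big(\frac{\langle u_e,A_e(o_{p,j}-v_{p,j})\rangle}a-\frac{\|u_e\|^2}{2a}\Big).$$

3. Set $\bar\theta_p=\hat\theta_{p-1}+\frac{\omega_p}a\sum_{j\le a}v_{p,j}$ and $\theta'_p=\hat\theta_{p-1}+\frac{\omega_p}a\sum_{j>a}o_{p,j}$. Compute
$$\hat S_p=\sum_{a<l\le p}\omega_l^{-2}(\bar\theta_l-\bar\theta_p)(\bar\theta_l-\bar\theta_p)^\top,\qquad\hat R_p=\gamma(\gamma I+\hat S_p)^{-1},$$
and output $\theta_p^\sharp=\hat R_p\bar\theta_p+(I-\hat R_p)\theta_p'$.

Step 3 trusts the experts in directions where their past errors were small. It uses the unbiased estimate $\theta'_p$ in the other directions.

### 3.3 Regret Analysis

**Theorem 3.1.** WREN is user-level $(\varepsilon,\delta)$-CDP. Under Assumptions 2.1 and 2.2, its expected regret is at most $CMUC_0^2/\lambda_0^4$ in the first $U$ phases, and at most $C\nu\mathcal R$ in all later phases together. Without the privacy requirement, the same bounds hold with $\nu=1$.

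*Proof of the privacy guarantee.* If $\nu=M$, nothing is broadcast. Otherwise, fix the earlier broadcasts. Replacing one record then changes only one projected upload, so step $p$ has sensitivity at most $8Bs_p/M$. Lemma C.4 applies with $\varrho=\varepsilon^2/(9\log(e/\delta))$, and $\varrho+2\sqrt{\varrho\log(1/\delta)}\le\varepsilon$. ∎

*Proof sketch of the regret bound.* An epoch has about $a/2$ phases and $e^{O(a)}$ experts. Along the directions of any true near-tie, the normalized squared errors of $\bar\theta_p$ therefore sum to $O(a)$. It follows that the unbiased part of $\theta^\sharp_p$ contributes $O(a/\gamma)$ per phase along those directions. A potential argument bounds the total contribution of the other part by $\gamma d$. For $\gamma=a/\sqrt d$, both totals are $O(a\sqrt d)$. Appendix A gives the full proof.

**Remark 3.2.** With the other parameters fixed, initialization costs $O(\log\log T)$. The analysis of ROBIN also contains an initialization term proportional to $M$. The purpose of WREN is to identify the minimax rate. Its refinement takes time exponential in $d$ and begins only when $\log T\gtrsim d^3$.

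## 4 Lower Bounds with and without the CDP Constraint

**Theorem 4.1.** Let $\lambda_0\le1/(4d)$, $C_0\ge8$ and $T\ge(C_0/\lambda_0)^7$. For every federated algorithm, there is an instance satisfying Assumptions 2.1 and 2.2 on which the expected regret after round $\sqrt T$ is at least $c\mathcal R$.

If the algorithm is user-level $(\varepsilon,\delta)$-CDP with $\delta\le\varepsilon e^{-\kappa}$, the bound improves to
$$c\,\mathcal R\,\min\Big\{M,\ 1+\frac{\Gamma}{M\varepsilon^2}\Big\},$$
and to $cM\mathcal R$ when $M\varepsilon\le c\Gamma$. These bounds hold even if all clients share one context distribution that is known to the algorithm.

*Proof sketch.* At each scale $g_j\propto64^{-j}$, the parameter contains a new codeword of dimension $h$. A test set presents all codewords as a near-tie. To do so, it must cancel the earlier codewords in the same coordinates. We include one test set for every possible value of those codewords, so the contexts reveal nothing.

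Each test set has probability of order $C_0g_j$, so there is room for only $e^{O(j)}$ of them. A block of $h$ coordinates can therefore be used once in every $h$ scales. Cycling through $h$ blocks fills all scales, and this requires $h^2<d$. Appendix B gives the full proof.

Combining the two theorems gives the following, with universal implied constants.

**Corollary 4.2.** Under the conditions on $\lambda_0$, $C_0$ and $T$ in Theorem 4.1:

1. Fix $d,K,M,C_0,\lambda_0,\varepsilon$. For all sufficiently large $T$, the minimax regret is $\Theta(\mathcal R)$ without privacy and $\Theta(M\mathcal R)$ under $(\varepsilon,0)$-CDP.
2. If $2^{U+1}\le\sqrt T$ and $M\varepsilon^2\ge(d+\log MT)\log T\log(e/\delta)$, the minimax regret after round $\sqrt T$ under $(\varepsilon,\delta)$-CDP is $\Theta(\mathcal R)$.

**Remark 4.3.** Take $\lambda_0=1/(4d)$ and $K\ge e^{\sqrt d}$. Then the coefficient $C_0d^3$ in the guarantee for ROBIN can be lowered to $C_0d^{3/2}$ and no further. For intermediate privacy levels, our bounds have the same polynomial dependence on $M$ and $\varepsilon$. They still differ by up to a factor of order $(d+\log MT)\log T\log(e/\delta)/\Gamma$, which we do not remove.

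## 5 Related Work

**Margin and Diversity Conditions.** For two arms, Goldenshluger and Zeevi (2013) proved bounds $\Omega(\log T)$ and $O(d^3\log T)$, and Bastani and Bayati (2020) improved the upper bound. Song and Zhou (2022) obtained $\Theta(d\log T)$ for two arms under further regularity conditions. They noted that the dependence on $K$, in their model with one parameter per arm, requires new ideas. Li et al. (2021) treated sparse parameters, and Kim and Oh (2024) analyzed greedy play for regular context densities. Assumption 2.1 comes from Hao et al. (2020); see also Papini et al. (2021). We know of no earlier result that exhibits the factor $\min\{\log K,\sqrt d\}$.

**Private Federated Bandits.** Dubey and Pentland (2020) and Zhou and Chowdhury (2023) studied item-level privacy. The closest work is Huang et al. (2023), whose lower bounds use the two-armed instance of He et al. (2022) and fingerprinting. User-level mean estimation was studied by Levy et al. (2021) and, with continual release, by George et al. (2022).

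**Techniques.** Parameters that are revealed scale by scale appear in the $\sqrt T$-type lower bound of Li et al. (2019). Their action sets change over time, whereas ours must be identically distributed and satisfy the margin condition. Our code is an acute set in the sense of Erdős and Füredi (1983). Our use of couplings for private lower bounds follows Acharya et al. (2021). WREN borrows the phased greedy structure of ROBIN, iterative clipping (Biswas et al., 2020) and Gaussian sample splitting (Nemirovski, 2000). Its rule for combining experts is a form of defensive forecasting (Vovk et al., 2005).

## 6 Conclusions

Under the margin and diversity conditions, additional arms increase the minimax regret by a factor $\log K$ until this factor reaches $\sqrt d$, and have no further effect after that. The same law holds under user-level privacy, both when privacy is weak and when it is strong enough to prevent collaboration. The exact rate between these regimes remains open, as does an efficient algorithm that attains the factor $\sqrt d$ at polynomial horizons.

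## References

- Acharya, J., Sun, Z., and Zhang, H. Differentially private Assouad, Fano, and Le Cam. *ALT*, 2021.
- Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- Bastani, H. and Bayati, M. Online decision making with high-dimensional covariates. *Operations Research*, 2020.
- Biswas, S., Dong, Y., Kamath, G., and Ullman, J. CoinPress: Practical private mean and covariance estimation. *NeurIPS*, 2020.
- Bun, M. and Steinke, T. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.
- Dubey, A. and Pentland, A. Differentially-private federated linear bandits. *NeurIPS*, 2020.
- Erdős, P. and Füredi, Z. The greatest angle among $n$ points in the $d$-dimensional Euclidean space. *Ann. Discrete Math.*, 1983.
- George, A. J., Ramesh, L., Singh, A. V., and Tyagi, H. Continual mean estimation under user-level privacy. arXiv preprint, 2022.
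- Goldenshluger, A. and Zeevi, A. A linear response bandit problem. *Stochastic Systems*, 2013.
- Hao, B., Lattimore, T., and Szepesvári, C. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.
- He, J., Zhang, J., and Zhang, R. A reduction from linear contextual bandit lower bounds to estimation lower bounds. *ICML*, 2022.
- Huang, R., Zhang, H., Melis, L., Shen, M., Hejazinia, M., and Yang, J. Federated linear contextual bandits with user-level differential privacy. arXiv:2306.05275, 2023.
- Kim, S.-J. and Oh, M. Local anti-concentration class: Logarithmic regret for greedy linear contextual bandit. *NeurIPS*, 2024.
- Levy, D., Sun, Z., Amin, K., Kale, S., Kulesza, A., Mohri, M., and Suresh, A. T. Learning with user-level privacy. *NeurIPS*, 2021.
- Li, K., Yang, Y., and Narisetty, N. N. Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. arXiv:2109.11612, 2021.
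- Li, Y., Wang, Y., and Zhou, Y. Nearly minimax-optimal regret for linearly parameterized bandits. *COLT*, 2019.
- Nemirovski, A. Topics in non-parametric statistics. Saint-Flour lecture notes, Springer, 2000.
- Papini, M., Tirinzoni, A., Restelli, M., Lazaric, A., and Pirotta, M. Leveraging good representations in linear contextual bandits. *ICML*, 2021.
- Song, Y. and Zhou, M. Truncated LinUCB for stochastic linear bandits. arXiv:2202.11735, 2022.
- Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.
- Zhou, X. and Chowdhury, S. R. On differentially private federated linear contextual bandits. arXiv:2302.13945, 2023.

## A Proof of the Regret Upper Bound of WREN

*Outline.* Step 1 handles initialization and reduces to exactly Gaussian estimates. Step 2 compares $\bar\theta_p$ with every expert. Step 3 shows that a true near-tie gives an accurate expert. Step 4 bounds the regret.

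We take $C_1$ large enough that $2^U$ exceeds each fixed polynomial in $d,M,P,C_0,1/\lambda_0$ needed below.

**Step 1: Reduce to Gaussian Estimates.**

Call $v$ *accurate* if $\|v-\theta^*\|\le\lambda_0/(4C_0)$. Greedy play with an accurate vector errs only when $\Delta(X)\le\lambda_0/(2C_0)$, which has probability at most $\lambda_0/2$. The played arm thus has second moment at least $\lambda_0I/2$. By Lemma C.3,
$$\mathbb P\big(V_{i,p}\not\succeq s_p^{-2}I\big)\le de^{-\lambda_0n_p/16}.\tag{2}$$

If $x_1,\dots,x_d$ is a spanner of $X$, then $\langle x^*,v\rangle^2\le d\sum_k\langle x_k,v\rangle^2$ for all $v$. So spanner exploration has second moment at least $\lambda_0I/d^2$.

Within a phase, the arms do not depend on that phase's rewards. Given the arms, the least-squares error is therefore $N(0,V_{i,p}^{-1})$. Let $n_*=128d^3C_0^2/\lambda_0^3$. By a union bound over coordinates, the estimate from an informative phase $p-1$ is inaccurate with probability at most $2de^{-n_p/n_*}$. Whichever rule is used in phase $p\le U$, that phase is thus uninformative with probability at most $3de^{-n_p/n_*}$.

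Exploration costs each client at most $4+\sum_p6dn_{p+1}e^{-n_p/n_*}\le Cdn_*$. By Lemma C.1, each greedy phase costs at most $CC_0d^3/\lambda_0$. Since $d^3\le U$ and $d\le1/\lambda_0$, the initialization bound follows. From now on assume $U<P$.

Define an *ideal process* in which the server does not project, and a client whose Gram test fails receives a fresh $N(\theta^*,s_p^2I)$ vector as $\tilde\theta_{i,p}$. In this process, conditionally on the earlier phases,
$$\hat\theta_p\sim N(\theta^*,\sigma_p^2I)\qquad(p\ge U).$$
For $p>U$, put $\vartheta_p=(\theta^*-\hat\theta_{p-1})/\omega_p$. This vector is standard Gaussian and is determined before phase $p$. Since $\omega_p^2=2\sigma_p^2$, computing covariances gives
$$o_{p,j}=\vartheta_p+\sqrt a\,\xi_{p,j},$$
where the $\xi_{p,j}$ are independent standard Gaussians, independent of the earlier phases. Let $z_p=(\bar\theta_p-\theta^*)/\omega_p$ and $\xi_p'=a^{-1/2}\sum_{j>a}\xi_{p,j}$. Then
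$$\theta_p^\sharp-\theta^*=\omega_p\big(\hat R_pz_p+(I-\hat R_p)\xi_p'\big),\qquad\|z_p\|\le Z+\|\vartheta_p\|.\tag{3}$$

We now compare the two processes. With probability at least $1-C/(MT)$, all standardized upload errors, server noises and errors of $\hat\theta_p$ for $p\ge U$, and all $\xi'_p$, have norm at most $B$. On this event $\|\hat\theta_p-\theta^*\|\le2Bs_p$ for every $p$. Each upload then lies within $(1+2\sqrt2)Bs_p<4Bs_p$ of $\hat\theta_{p-1}$, so no projection would act.

On the same event, (3) and $Z\le B$ give $\|\theta^\sharp_p-\theta^*\|\le3Bs_U$, so every $\theta^\sharp_p$ is accurate. Hence (2) controls the Gram tests after phase $U$. The test in phase $U$ fails with probability at most $6de^{-n_{U-1}/n_*}$.

By the choice of $U$, the real and ideal processes coincide except with probability $C/(MT)$. Their expected regrets differ by at most $C$, so we analyze one client in the ideal process.

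**Step 2: Compare with Every Expert.**

Fix an epoch with index $a\ge C_1d^3$. There are at most $(5a^2)^{d(d+1)}\le2^{a/10}$ types, and hence at most $e^a$ experts. Write $\beta_{e,l}=f_{e,l}-A_e\vartheta_l$.

**Lemma A.1.** With probability at least $1-2e^{-a}$, the following holds for every expert $e$ and every phase $p$ of the epoch. If $\|\vartheta_l\|\le Z$ for all $a<l\le p$, then
$$\sum_{a<l\le p}\|A_ez_l\|^2\le3\sum_{a<l\le p}\|\beta_{e,l}\|^2+44a.\tag{4}$$

*Proof.* Stop before the first phase with $\|\vartheta_l\|>Z$. Consider step $j$ of phase $l$. Put $y_e=A_e(\vartheta_l-v_{l,j})$, so that $u_e=y_e+\beta_{e,l}$. The increment of $\log w_e$ is
$$\frac{\langle u_e,y_e\rangle}a-\frac{\|u_e\|^2}{2a}+G_e=\frac{\|y_e\|^2-\|\beta_{e,l}\|^2}{2a}+G_e,$$
where $G_e=\langle A_e^\top u_e,\xi_{l,j}\rangle/\sqrt a$. Given the past, $G_e$ is a centered Gaussian with variance at most $\|u_e\|^2/a$.

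Since $\vartheta_l$ is feasible in the problem that defines $v_{l,j}$, first-order optimality gives $\sum_ew_e\langle u_e,y_e\rangle\le0$. Also $|\langle u_e,y_e\rangle|\le4Z^2\le a$. Using $e^x\le1+x+x^2$ for $|x|\le1$, one step multiplies $\sum_ew_e$ by at most $1+16Z^4/a^2$ in conditional expectation.

There are at most $a^2/2$ steps, and $8Z^4\le a$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-a}$ we have $\log w_e\le3a$ for all $e$ at all times.

Apply the same inequality to $\exp(-\frac14\sum G_e-\frac1{32a}\sum\|u_e\|^2)$, where the sums run over steps, and take a union bound over experts. With probability at least $1-e^{-a}$,
$$\sum G_e\ge-\frac1{8a}\sum\|u_e\|^2-8a$$
for all $e$ at all times. Since $\|u_e\|^2\le2\|y_e\|^2+2\|\beta_{e,l}\|^2$, the two bounds give
$$\frac1{4a}\sum\big(\|y_e\|^2-3\|\beta_{e,l}\|^2\big)\le11a .$$
The average of $y_e$ over the $a$ steps of phase $l$ is $-A_ez_l$. Jensen's inequality now gives (4). ∎

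**Step 3: Turn Near-ties into Experts.**

For a decision set $X$ and a phase $p$ of the epoch, let
$$X_p=\{x\in X:\langle x^*-x,\theta^*\rangle\le6Z\omega_p\}.$$
Put $x_0=x^*$. By a fixed rule, choose $x_1,\dots,x_d\in X_p$ so that the vectors $x_k-x_0$ form a spanner of $X_p-x_0$. Let $\tau_p(X)$ be the tuple of cells containing $x_0,\dots,x_d$. Since $\theta^*$ is fixed, $\tau_p$ is a deterministic map.

**Lemma A.2.** Let $A$ be the matrix of the type $\tau_p(X)$.

(i) For all $x\in X_p$ and $y\in\mathbb R^d$, $\ |\langle x-x^*,y\rangle|\le4\|Ay\|+2da^{-2}\|y\|$.

(ii) Suppose $X$ was seen in phase $a$ and $\|\vartheta_l\|\le Z$ for $a<l\le p$. Then the expert $e=(X,\tau_p(X))$ satisfies $\sum_{a<l\le p}\|\beta_{e,l}\|^2\le Ca$.

*Proof.* (i) Write $x-x^*=\sum_k\alpha_k(x_k-x_0)$ with $|\alpha_k|\le1$. This vector is within $2da^{-2}\le1$ of $D^\top\alpha$, so $\|D^\top\alpha\|\le3$. The claim follows from
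$$\langle D^\top\alpha,y\rangle=\langle H^{-1}\alpha,Ay\rangle,\qquad\|H^{-1}\alpha\|^2=\|D^\top\alpha\|^2+\|\alpha\|^2/d\le10 .$$

(ii) The cell $Q_0$ contains the best arm, and each $Q_k$ meets $X_p$. Hence $\|F(\theta^*)\|\le6\sqrt dZ\omega_p$. Each map $v\mapsto\max_{x\in X\cap Q_k}\langle x-b_k,v\rangle$ is $a^{-2}$-Lipschitz, so $v\mapsto F(v)-Dv$ is $2\sqrt d\,a^{-2}$-Lipschitz.

The vector $A\vartheta_l$ lies in the ball of radius $Z$, so the projection in the forecast cannot increase its error. Therefore
$$\|\beta_{e,l}\|\le\frac{\|H\|}{\omega_l}\big\|F(\hat\theta_{l-1})+D(\theta^*-\hat\theta_{l-1})\big\|\le6dZ\,2^{(l-p)/2}+2dZa^{-2}.$$
The squares sum to at most $Cd^2Z^2\le Ca$. ∎

**Step 4: Upper Bound the Regret.**

Consider one round of phase $p+1$, with decision set $X$, played arm $\hat x$ and regret $r$. Greedy play gives
$$r\le\langle\hat x-x^*,\theta_p^\sharp-\theta^*\rangle.\tag{5}$$

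First suppose $\log K\le\sqrt d$. Given $X$, the regret is at most the maximum of $K$ centered Gaussians of variance at most $4\sigma_p^2$. Thus $\mathbb E[r^3\mid X]^{1/3}\le C\sigma_p\sqrt{\log K}$, and Lemma C.1 gives $\mathbb Er\le CC_0\sigma_p^2\log K$. Since $Mn_{p+1}\sigma_p^2=8\nu/\lambda_0$, summing over clients and phases proves the theorem in this case.

Now suppose $\log K>\sqrt d$. By Lemma C.1, phase $U+1$ costs at most $C\nu C_0d/\lambda_0\le C\nu\mathcal R$, because $d\le P$. For a phase $p$ in the epoch with index $a$, define
$$S_p=\sum_{a<l\le p}z_lz_l^\top,\qquad R_p=\gamma(\gamma I+S_p)^{-1}.$$
The Sherman–Morrison formula gives
$$\gamma^{-2}\|R_pz_p\|^2\le\operatorname{tr}(\gamma I+S_{p-1})^{-1}-\operatorname{tr}(\gamma I+S_p)^{-1}.$$
Summing over the epoch yields
$$\sum_p\|R_pz_p\|^2\le\gamma d=a\sqrt d.\tag{6}$$

Let $\mathcal G$ be the event that $\|\vartheta_l\|\le Z$ for $a<l\le p$ and that (4) holds at $p$ for all experts. Let $\mathcal G'=\mathcal G\cap\{\|\xi_p'\|\le Z\}$. On $\mathcal G'$, (3) and (5) give $r\le6Z\omega_p$, so $\hat x\in X_p$. Call $X$ *familiar* if $\tau_p(X)=\tau_p(X')$ for some $X'$ seen in phase $a$. We split $\mathbb Er$ into three parts.

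*The event $\mathcal G'$ fails.* Since $Z\ge2\sqrt d$, this has probability at most $2e^{-a}+ae^{-Z^2/8}$. By (3), Lemma C.1 and the Cauchy–Schwarz inequality, the contribution is at most
$$CC_0\omega_p^2Z^2\big(2e^{-a}+ae^{-Z^2/8}\big)^{1/2}\le CC_0\omega_p^2 .$$

*The event $\mathcal G'$ holds and $X$ is unfamiliar.* A type of probability $q$ is the type of $X$ and is missed in phase $a$ with probability $q(1-q)^{n_a}\le2^{-a}$. So $X$ is unfamiliar with probability at most $2^{-0.9a}$. Moreover, $\omega_p\ge M^{-1/2}2^{-3a/4}\ge2^{-0.8a}$. The contribution is at most $6Z\omega_p2^{-0.9a}\le6\omega_p^2$.

*The event $\mathcal G'$ holds and $X$ is familiar.* The matrix $A$ depends only on the type. Applying (4) and Lemma A.2(ii) to $X'$ therefore gives $\operatorname{tr}(AS_pA^\top)\le Ca$ on $\mathcal G$. Since $(I-R_p)^2\preceq S_p/(4\gamma)$,
$$\|A(I-R_p)\|_F^2\le Ca/\gamma=C\sqrt d.\tag{7}$$

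Next, $(\bar\theta_l-\bar\theta_p)/\omega_l=z_l-2^{(l-p)/2}z_p$, and each $\|z_l\|\le2Z$. Hence $\|\hat S_p-S_p\|\le CZ^2$, and
$$Z\|\hat R_p-R_p\|\le CZ^3/\gamma=C\sqrt{d/a}\le C.$$
Combining this with (3), (5) and Lemma A.2(i), we obtain
$$r\le\omega_p\big(2\|R_pz_p\|+4\|A(I-R_p)\xi_p'\|+C\big).$$

Condition on the earlier phases and on $o_{p,1},\dots,o_{p,a}$. This fixes $\mathcal G$, $z_p$, $R_p$ and the familiar types, while $\xi'_p$ and $X$ remain independent with their original laws. By (7), the third moment of the right side given a familiar $X$ is at most $\big(C\omega_p(\|R_pz_p\|+d^{1/4})\big)^3$. We may thus apply Lemma C.1 to $r$ multiplied by the indicator of this case.

Adding the three parts gives
$$\mathbb Er\le CC_0\omega_p^2\big(\mathbb E\|R_pz_p\|^2+\sqrt d\big).$$
Since $Mn_{p+1}\omega_p^2=16\nu/\lambda_0$, (6) shows that the epoch costs all clients together at most $C\nu C_0a\sqrt d/\lambda_0$. The epoch indices grow geometrically and sum to at most $CP$. This proves Theorem 3.1. ∎

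## B Proof of the Regret Lower Bounds

### B.1 The Hard Instance

**Code.** Let $h=\lfloor\sqrt{d-1}\rfloor\ge\sqrt d/2$. We need a set $\mathcal U\subset\{\pm h^{-1/2}\}^h$ such that, for every $u\in\mathcal U$,
$$\langle u-u',u-v\rangle\ge\tfrac14\quad\text{for all }u'\in\mathcal U\setminus\{u\},\ v\in(\mathcal U\setminus\{u\})\cup\{0\}.\tag{8}$$
An antipodal pair satisfies (8). So does any set whose pairwise inner products have absolute value at most $1/4$. By Hoeffding's inequality, greedy selection finds a set of the second kind with at least $e^{h/32}/2$ elements.

The larger of these two sets has at least $e^{h/64}$ elements. Discarding elements if necessary, we obtain $\mathcal U$ of size $N$ with
$$2\le N\le\min\{K,2^h\},\qquad\kappa/128\le\ell:=\log N\le\kappa .$$
Choose $h$ disjoint blocks of $h$ coordinates among $1,\dots,d-1$. Let $\mathcal U_j$ be the copy of $\mathcal U$ in block $j\bmod h$.

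**Scales.** For a parameter $\mu\in(0,\ell]$ chosen later, put
$$J=\Big\lfloor\frac{\log_2T}{24}\Big\rfloor,\qquad t_j=64^{2j}\sqrt T,\qquad g_j=\sqrt{\frac{\mu}{\lambda_0t_j}},\qquad\pi_j=\frac{C_0g_j}{16}.$$
The hypotheses give $J\ge1$, $t_J\le T$ and $g_0\le\lambda_0/C_0$.

**Parameter.** Draw $W_j$ uniformly from $\mathcal U_j$, independently for $j=1,\dots,J$, and set
$$\theta^*=\frac{e_0}2+\sum_{j=1}^Jg_jW_j .$$
The sum has norm at most $g_0/63\le1/8$.

**Context distribution.** A *guess* at level $j$ is a tuple $w=(w_l)$, indexed by the levels $l<j$ with $l\equiv j\pmod h$, where $w_l\in\mathcal U_l$. Let $m_w=\sum_lg_lw_l$. For every level $j$ and every guess $w$, give probability $\pi_j$ to the *test set*
$$X(j,w)=\Big\{\frac u2-\langle u,m_w\rangle e_0:\ u\in\mathcal U_j\Big\}.$$
Its arm $u$ has mean reward $\frac12\langle u,\theta^*-m_w\rangle$. Level $j$ has at most $N^{j/h}\le2^j$ guesses, so the test sets have total probability at most $\sum_j2^j\pi_j\le\lambda_0$.

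With the remaining probability, draw a *background set*
$$\Big\{0,\ \frac{e_0}2\pm\sqrt{2\lambda_0(d-1)}\,e_k\Big\},$$
with a uniform sign and a uniform $k\in\{1,\dots,d-1\}$. All arms lie in the unit ball. The context distribution is the same for every client and does not depend on $W$.

**Records.** In a background set, the two arms have independent noises. In a test set, arm $x$ has potential reward $\langle x,\theta^*+\zeta\rangle+\sqrt{1-\|x\|^2}\,\eta$, with fresh $\zeta\sim N(0,I)$ and $\eta\sim N(0,1)$. In both cases the noise of each arm is $N(0,1)$.

### B.2 Proof of Theorem 4.1

*Outline.* Step 1 verifies the assumptions. Step 2 reduces regret to decoding the $W_j$. Step 3 bounds the decoding probability, and Step 4 chooses $\mu$.

**Step 1: Verify the Assumptions for Every $W$.**

In a background set, the nonzero arm is optimal with gap at least $1/8$. Its second moment is $\operatorname{diag}(1/4,2\lambda_0,\dots,2\lambda_0)$. Background sets have probability at least $1/2$, and $\lambda_0\le1/8$, so Assumption 2.1 holds.

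For a test set $X(j,w)$, let its *index* $l$ be the first level at which $w_l\ne W_l$, and put $v=w_l$. If the guess is correct, put $l=j$ and $v=0$. In the block of level $j$,
$$\theta^*-m_w=g_l(W_l-v+y),\qquad\|y\|\le2/63 .$$
By (8), the arm $W_l$ is optimal, and
$$\Delta(X(j,w))\ge\frac{g_l}2\Big(\frac14-\frac4{63}\Big)\ge\frac{g_l}{12}.\tag{9}$$

At most $N^{(j-l)/h}\le2^{j-l}$ guesses at level $j$ have index $l$. The test sets of index $l$ thus have total probability at most $\sum_{j\ge l}2^{j-l}\pi_j\le\frac{32}{31}\pi_l$. For $g<1/8$, it follows that
$$\mathbb P(\Delta\le g)\le\frac{32}{31}\sum_{l:\,g_l\le12g}\pi_l\le\frac{32}{31}\cdot\frac{64}{63}\cdot\frac{12}{16}\,C_0g\le C_0g .$$
For $g\ge1/8$ the bound is trivial, since $C_0\ge8$. So Assumption 2.2 holds.

**Step 2: Reduce Regret to Decoding.**

Let $\hat W_{i,t,j}$ be the arm that client $i$ would choose in round $t$ if shown the level-$j$ test set with the correct guess. That set is drawn with probability $\pi_j$, independently of the past. By (9), any answer other than $W_j$ costs at least $g_j/12$.

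For each $(i,j)$, choose the round $t\in(t_j/2,t_j]$ that minimizes $\mathbb P(\hat W_{i,t,j}\ne W_j)$, and denote the corresponding answer by $\hat W_{i,j}$. This interval lies after $\sqrt T$ and contains at least $t_j/4$ rounds. Since $t_j\pi_jg_j=C_0\mu/(16\lambda_0)$, the regret after round $\sqrt T$, averaged over $W$, is at least
$$\frac{C_0\mu}{768\lambda_0}\sum_{i\le M}\sum_{j\le J}\mathbb P(\hat W_{i,j}\ne W_j).\tag{10}$$

**Step 3: Upper Bound the Decoding Probability.**

Fix a client $i$ and a set $G$ of $n$ consecutive levels. Put $b=n\ell$ and $\alpha=e^{-b/6}$. Let $E$ be the event that $\hat W_{i,j}=W_j$ for at least $3n/4$ levels $j\in G$.

**Lemma B.1.** We have $\mathbb P(E)\le25/26$ in each of the following cases.

(a) $2Mn\mu\le b/24$.

(b) The algorithm is $(\varepsilon,\delta)$-CDP, $\delta\le\varepsilon\alpha$, and $2n\mu+M\varepsilon\min\{1,\sqrt{n\mu}\}\le b/24$.

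*Proof.* A *delayed* record is generated like a true record, except that round $t$ uses the parameter
$$\theta^{(t)}=\theta^*-\sum_{j\in G:\ t\le t_j}g_jW_j .$$
Let $\mathbb Q$ be the law under which all records are delayed.

Under $\mathbb Q$, the answer $\hat W_{i,j}$ for $j\in G$ depends only on $(W_l)_{l<j}$, on $(W_l)_{l\notin G}$, and on randomness independent of $W$. Exposing the $W_j$ for $j\in G$ in increasing order shows that the number of correct answers is $\mathrm{Binomial}(n,1/N)$.

The binary relative entropy $\mathrm{kl}(3/4\,\|\,1/N)$ exceeds $0.13$ for $N=2$, and exceeds $\frac34\ell-0.57$ for $N\ge3$. In both cases it is at least $\ell/6$. The Chernoff bound gives $\mathbb Q(E)\le\alpha$.

Given $W$, we next compare one true record with one delayed record. In round $t$, background sets contribute at most $\lambda_0\|\theta^*-\theta^{(t)}\|^2$ to the relative entropy. By data processing from $\theta^*+\zeta$, test sets contribute at most half as much. Also,
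$$\|\theta^*-\theta^{(t)}\|^2\le\Big(\frac{64}{63}\Big)^2\sum_{j\in G}g_j^2\,\mathbf 1\{t\le t_j\}.$$
Summing over $t$, the relative entropy is at most $2\lambda_0\sum_{j\in G}t_jg_j^2=2n\mu$. By Pinsker's inequality, the total variation distance is at most $\min\{1,\sqrt{n\mu}\}$.

Define
$$\psi(W,\mathbf r)=\log\big(\alpha+\Pr(E\mid W,\mathbf r)\big),$$
where the probability is over the remaining randomness of the algorithm. Then $\mathbb E_{\mathbb Q}e^\psi\le2\alpha$. Concavity of the logarithm gives
$$\mathbb E_{\mathbb P}\psi\ge\log\alpha+\mathbb P(E)\log(1+1/\alpha).\tag{11}$$

In case (a), the Donsker–Varadhan inequality gives
$$\mathbb E_{\mathbb P}\psi\le\log\mathbb E_{\mathbb Q}e^\psi+\mathrm{KL}(\mathbb P\|\mathbb Q)\le\log(2\alpha)+2Mn\mu .$$

In case (b), the event $E$ is determined by $W$, the record of client $i$, and the broadcasts. Since $\delta\le(e^\varepsilon-1)\alpha$, replacing any other record changes $\psi$ by at most $\varepsilon$. Let $\mathbb P'$ be the law under which record $i$ is true and all other records are delayed. Coupling each other record maximally with its delayed version, given $W$, and then applying Donsker–Varadhan to $\mathbb P'$ and $\mathbb Q$, we get
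$$\mathbb E_{\mathbb P}\psi\le\mathbb E_{\mathbb P'}\psi+M\varepsilon\min\{1,\sqrt{n\mu}\},\qquad\mathbb E_{\mathbb P'}\psi\le\log(2\alpha)+2n\mu .$$

In both cases, $\mathbb E_{\mathbb P}\psi\le\log(2\alpha)+b/24$. We have $\log(1+1/\alpha)\ge\log2+b/12$ and $b\ge\log2$. Hence (11) gives
$$\mathbb P(E)\le\frac{\log2+b/24}{\log2+b/12}\le\frac{25}{26}.\qquad∎$$

**Step 4: Lower Bound the Total Regret.**

Suppose Lemma B.1 applies for some $1\le n\le J$. Each group of $n$ consecutive levels then contains at least $n/104$ wrong answers in expectation. There are at least $J/(2n)$ disjoint groups. By (10), some value of $W$ gives regret at least
$$c\,\frac{C_0}{\lambda_0}M\mu J\ \ge\ c\,\mathcal R\,\frac{M\mu}\ell.\tag{12}$$

For an arbitrary algorithm, take $n=1$ and $\mu=\ell/(48M)$. Case (a) applies, and (12) gives $c\mathcal R$.

For a private algorithm, take $n=\min\{J,\lfloor\log(\varepsilon/\delta)/\ell\rfloor\}$, with $n=J$ if $\delta=0$. Since $\delta\le\varepsilon e^{-\kappa}$, we have $n\ge1$, $b\ge c\Gamma$ and $\delta\le\varepsilon\alpha$. Case (b) applies with
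$$\mu=\frac\ell{48^2}\min\Big\{1,\frac b{M^2\varepsilon^2}\Big\}.$$
Then (12) gives $c\mathcal R\min\{M,\Gamma/(M\varepsilon^2)\}$. Together with the bound $c\mathcal R$, this proves the second claim.

Finally, if $M\varepsilon\le b/48$, case (b) also applies with $\mu=\ell/96$. Then (12) gives $cM\mathcal R$. This proves Theorem 4.1. ∎

## C Auxiliary Lemmas

**Lemma C.1.** Let $X$ satisfy Assumption 2.2. Let $r$ be a random variable with values in $\{0\}\cup[\Delta(X),\infty)$ such that $\mathbb E[r^3\mid X]\le s^3$. Then $\mathbb Er\le2C_0s^2$. In particular, greedy play with a fixed vector $v$ has expected regret at most $8C_0\|v-\theta^*\|^2$ per round.

*Proof.* We have $\mathbb E[r\mid X]\le\min\{s,s^3/\Delta(X)^2\}$. Therefore
$$\mathbb Er\le\int_0^s\mathbb P\big(\Delta(X)\le\sqrt{s^3/y}\big)\,dy\le2C_0s^2 .$$
For the last claim, take $s=2\|v-\theta^*\|$. ∎

**Lemma C.2 (Barycentric spanners; Awerbuch and Kleinberg, 2008).** Every nonempty finite $Y\subset\mathbb R^d$ contains $y_1,\dots,y_d$, with repetitions allowed, such that each $y\in Y$ equals $\sum_k\alpha_ky_k$ for some $\alpha\in[-1,1]^d$.

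**Lemma C.3 (Matrix Chernoff bound; Tropp, 2012).** Let $x_1,\dots,x_n$ be independent random vectors in the unit ball of $\mathbb R^d$ with $\mathbb E[x_kx_k^\top]\succeq\lambda I$. Then $\sum_kx_kx_k^\top\succeq\frac{n\lambda}2I$ with probability at least $1-de^{-n\lambda/8}$.

**Lemma C.4 (Gaussian composition; Bun and Steinke, 2016).** Suppose adaptively chosen queries of Euclidean sensitivities $L_1,\dots,L_P$ are released with independent noises $N(0,\tau_p^2I)$. Let $\varrho=\sum_pL_p^2/(2\tau_p^2)$. For every $\delta\in(0,1)$, the joint release is $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-differentially private.
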